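# On Principal Angles of Superexponential Grassmann Packings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random subspaces are asymptotically equidistant in the chordal distance, but their principal angles are spread out, and in other distances they can be beaten by equi-isoclinic constructions. We show that this advantage disappears in large packings. Let $r/n\to\beta\in(0,1/2]$. First, we prove that any $m$ subspaces of dimension $r$ in $\mathbb C^n$, with $(\log m)/n\to\infty$, include two whose ordered principal angles are each asymptotically no larger than those of a random pair. It follows that, for $n\ll\log m\ll n^2$, random subspaces are asymptotically optimal for every criterion that averages a continuous nondecreasing function of the squared cosines of the angles. This covers the geodesic distance and the Schatten-$p$ versions of block coherence for all finite $p$. Finally, we give Kronecker product constructions with $e^{cn}$ subspaces, for some $c>0$, for which the conclusion fails.

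## I. Introduction

Consider a packing of $m$ subspaces of dimension $r$ in $\mathbb C^n$, written as a matrix $A=[A_1\ \cdots\ A_m]$ whose blocks $A_i\in\mathbb C^{n\times r}$ have orthonormal columns. The relative position of two blocks is described by the squared singular values
$$\lambda_1(i,j)\ge\cdots\ge\lambda_r(i,j)$$
of $A_i^*A_j$, which are the squared cosines of the principal angles. For a continuous nondecreasing function $f$ on $[0,1]$, define the *worst-case $f$-coherence*
$$\mu_f(A):=\max_{i\ne j}\ \frac1r\sum_{l=1}^r f\big(\lambda_l(i,j)\big),$$
and let $\mu_f^*(m,n,r)$ be its minimum over all packings.

The choices $f(\lambda)=\lambda$ and $f(\lambda)=-\arccos^2\sqrt\lambda$ give the chordal and geodesic packing problems [2], [3]. The choice $f(\lambda)=\lambda^{p/2}$ measures $A_i^*A_j$ in the Schatten $p$-norm. As $p\to\infty$, the $p$th root of $\mu_f(A)$ then tends to the worst-case block coherence $\mu(A)=\max_{i\ne j}\|A_i^*A_j\|$.

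Calderbank, Thompson and Xie [1] compared two kinds of packing. Equi-isoclinic packings [4] have all their $\lambda_l(i,j)$ equal, and the best of them have a common value close to $r/n$. For a random pair with $r/n\to\beta\le1/2$, the mean of the $\lambda_l$ is also close to $r/n$ [5]. However, the individual values spread out according to Wachter's law [6], [7],
$$dW_\beta(\lambda)=\frac{\sqrt{4\beta(1-\beta)-\lambda}}{2\pi\beta\sqrt\lambda\,(1-\lambda)}\,d\lambda,\qquad 0<\lambda<4\beta(1-\beta). \tag{1}$$
Thus random subspaces lose for every strictly convex $f$, while the deterministic constructions in [1] contain few subspaces. We ask whether this spreading is a defect of randomness or is forced on every packing that is large enough.

Earlier bounds do not decide this question. The Rankin bound [2] controls only the mean of the $\lambda_l$. The asymptotic bounds of [8], [9] keep $r$ fixed. Further finite-dimensional bounds appear in [10], [11], [12]. To our knowledge, none identifies the optimum for general $f$ when $r$ is proportional to $n$.

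Our results, all for $r/n\to\beta\in(0,1/2]$, are the following.

1. If $(\log m)/n\to\infty$, every packing contains a pair whose $\lambda_l$ asymptotically dominate the corresponding quantiles of $W_\beta$. No tightness, symmetry or independence is assumed.
2. If also $\log m=o(n^2)$, then $\mu_f^*\to\int f\,dW_\beta$ for every continuous nondecreasing $f$. The largest packing with $\mu_f\le\gamma$ has size $e^{O(n)}$ when $\gamma<\int f\,dW_\beta$, and size $e^{\Omega(n^2)}$ when $\gamma>\int f\,dW_\beta$.
3. There are packings of size $e^{cn}$ in which, for every pair, all but a small fraction of the $\lambda_l$ equal $1/\lfloor1/\beta\rfloor$. The first conclusion fails for them, so the transition takes place when $\log m$ has order $n$.

These results concern the bulk of the angles. They do not determine the optimal $\mu(A)$, which already tends to $1$ by a volume argument when $(\log m)/n\to\infty$.

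Section II states the main bound and gives the random and deterministic constructions. Section III proves the bound, apart from one lemma that is proved in the Appendix. Section IV gives examples.

### A. Applications

Codes for multiple-antenna channels are often sets of unitary matrices $U_i\in\mathbb C^{r\times r}$ [13]. Their graphs form a packing with $\beta=1/2$, whose principal angles are half the absolute eigenangles of $U_i^*U_j$. Under $W_{1/2}$ the principal angle is uniform on $[0,\pi/2]$.

Our bound therefore shows that a unitary code with $(\log m)/r\to\infty$ contains a pair whose $l$th smallest absolute eigenangle is at most $\pi l/r+o(1)$, for all $l$. In particular, the diversity product $\frac12\min_{i\neq j}|\det(U_i-U_j)|^{1/r}$ is at most $1/2+o(1)$. The chordal bound gives only $1/\sqrt2+o(1)$.

### B. Free probability: further background

The proof reweights the packing so that two independent samples behave like projections that are free with amalgamation. It then shows that ordinary freeness, which gives (1), is extremal among these positions.

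The closest results that we know are the free de Finetti theorem of Köstler and Speicher [14], which assumes quantum exchangeability, and the intrinsic freeness theory of Bandeira, Boedihardjo and van Handel [15], which treats Gaussian matrices. Here the only hypothesis is cardinality.

Several ingredients are borrowed. Our estimate for a single crossing follows the covariance idea of [15]. The matrix equation and its fixed point analysis come from operator-valued subordination [16]. The reweighting is related to the measure decompositions of Eldan [17]. The Appendix combines Lindeberg's replacement method with conditioning on matrix–vector products, as in Bolthausen [18].

## II. Worst-case principal angles

We write $\|X\|$ for the spectral norm, $\tau$ for the normalized trace, and $\|X\|_\tau=\tau(X^*X)^{1/2}$. We put $\operatorname{Im}X=(X-X^*)/2\mathrm i$, and identify scalars with multiples of $I$. Limits are taken as $n\to\infty$, possibly along a subsequence.

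### A. The fundamental bound

For $u\in[0,1]$, let $q_\beta(u)$ be the point of $[0,4\beta(1-\beta)]$ with $W_\beta([q_\beta(u),1])=u$.

**Theorem 1 (Universal bound on principal angles).** *Let $r/n\to\beta\in(0,1/2]$ and $(\log m)/n\to\infty$. For every sequence of packings there are indices $i\ne j$, depending on $n$, such that*
$$\lambda_l(i,j)\ge q_\beta(l/r)-o(1)\qquad\text{uniformly for }1\le l\le r.$$

The proof is in Section III. The theorem applies to real packings by complexification.

### B. Random designs

We use two standard facts.

**Lemma 1 (Haar unitaries).**

(a) [6], [7] *If $r/n\to\beta\in(0,1/2]$, the expected empirical distribution of the $\lambda_l$ for two independent uniformly random subspaces converges weakly to $W_\beta$.*

(b) [19] *There is an absolute $c>0$ such that every real function $F$ on $U(n)$ that is $L$-Lipschitz in the Frobenius norm satisfies $\mathbb P\{|F-\mathbb EF|>t\}\le2e^{-cnt^2/L^2}$ under Haar measure.*

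**Theorem 2 (Optimality of random subspaces).** *Let $r/n\to\beta\in(0,1/2]$, and let $f$ be continuous and nondecreasing on $[0,1]$.*

(a) *If $(\log m)/n\to\infty$ and $\log m=o(n^2)$, then $\mu_f^*(m,n,r)\to\int f\,dW_\beta$. Independent uniformly random subspaces attain this limit in probability.*

(b) *If $\gamma<\int f\,dW_\beta$, there is a constant $C$ such that, for large $n$, every packing with $\mu_f\le\gamma$ has $m\le e^{Cn}$.*

(c) *If $\gamma>\int f\,dW_\beta$, there is $c>0$ such that, for large $n$, some packing with $\mu_f\le\gamma$ has $m\ge e^{cn^2}$.*

*Proof.* If $f$ is a polynomial, then $r^{-1}\sum_lf(\lambda_l)$ is an $O(n^{-1/2})$-Lipschitz function of a unitary that rotates one of the two subspaces. For continuous $f$ and any $\epsilon>0$, Lemma 1 and uniform approximation therefore give $c>0$ such that a random pair satisfies
$$\mathbb P\Big\{\Big|\frac1r\sum_lf(\lambda_l)-\int f\,dW_\beta\Big|>\epsilon\Big\}\le e^{-cn^2}$$
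for large $n$. A union bound over pairs proves (c) and the claim about random subspaces in (a).

Theorem 1 gives $\liminf\mu_f^*\ge\int f\,dW_\beta$, which completes (a). If (b) failed, this lower bound would be violated along a subsequence. ∎

### C. Constructions

The next construction shows that Theorem 1 does not extend to all exponentially large packings. It concatenates a classical code with mutually unbiased measurements, which exist in arbitrary number when the dimension is unrestricted [20].

**Theorem 3 (Kronecker product construction).** *Fix an integer $d\ge2$ and $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $r$ and all $n\ge dr$, some packing has $m\ge e^{cr}$ and the following property. For every $i\neq j$, all but at most $\epsilon r$ of the numbers $\lambda_l(i,j)$ equal $1/d$.*

*Proof.* Let $S$ be the cyclic shift on $\mathbb C^d$, let $Z=\operatorname{diag}(e^{2\pi\mathrm ik/d})_{k=0}^{d-1}$, and let $q=\lceil4/\epsilon\rceil$. For $1\le a\le q$ put
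$$\Gamma_a=Z^{\otimes(a-1)}\otimes S\otimes I^{\otimes(q-a)},\qquad \Pi_a=\frac1d\sum_{k=0}^{d-1}\Gamma_a^k .$$
Then $\Pi_a$ projects onto the $1$-eigenspace of $\Gamma_a$, which has dimension $d^{q-1}$. For $a\ne b$, the unitaries $\Gamma_a$ and $\Gamma_b$ commute up to a primitive $d$th root of unity. Hence $\Pi_a\Gamma_b^k\Pi_a=0$ for $0<k<d$, and so $\Pi_a\Pi_b\Pi_a=\Pi_a/d$.

Let $N=\lfloor r/d^{q-1}\rfloor$. By Hoeffding's inequality and greedy selection, there are at least $e^{\epsilon^2N/8}$ words in $\{1,\dots,q\}^N$ of which any two agree in at most $\epsilon N/2$ places. To a word $(a_1,\dots,a_N)$ assign the projection
$$\Pi_{a_1}\oplus\cdots\oplus\Pi_{a_N}\oplus I_{r-Nd^{q-1}},$$
padded with zeros to size $n$. Each place where two words differ contributes $d^{q-1}$ values equal to $1/d$. At most $\epsilon r/2+d^{q-1}$ values remain. ∎

Given $\beta$, take $r=\lfloor\beta n\rfloor$ and $d=\lfloor1/\beta\rfloor$. Then $1/d<4\beta(1-\beta)=q_\beta(0)$. For small $\epsilon$, these packings therefore violate the conclusion of Theorem 1.

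## III. Proof of the fundamental bound

Write $P_i=A_iA_i^*$. Given a probability vector $w$ on $\{1,\dots,m\}$, let $P$ and $Q$ be the projections at two independent indices drawn from $w$. The eigenvalues of $P_i+P_j$ that exceed $1$ are the numbers $1+\sqrt{\lambda_l(i,j)}$ with $\lambda_l(i,j)>0$. It therefore suffices to study $P+Q$.

### A. Reweighting the packing

Call a sequence of random $n\times n$ matrices $X$, uniformly bounded in spectral norm, *diffuse* if for all $\delta,C>0$ and all large $n$,
$$\sup_{\|M\|_\tau\le1}\mathbb P\{|\tau(MX)|>\delta\}\le e^{-Cn}. \tag{2}$$
In particular, $\|\mathbb EX\|_\tau\to0$. The following lemma is proved in the Appendix.

**Lemma 2 (Alternating products).** *If $X$ and $Y$ are independent and diffuse, then $\mathbb E|\tau((XY)^k)|\to0$ for every fixed $k\ge1$.*

Call a sequence of probability vectors $w$ *spread* if $n^{-1}\log\max_iw_i\to-\infty$. Under the hypothesis of Theorem 1, the uniform weights are spread. Call a uniformly bounded matrix-valued function $F$ of the index *stable* for $w$ if $F-\mathbb E_wF$ is diffuse under $w$.

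**Lemma 3 (Reweighting).** *Let $w$ be spread, let $F_1,\dots,F_k$ be stable for $w$, and let $F$ be uniformly bounded. Then there is a spread $w'$ for which $F_1,\dots,F_k,F$ are stable and $\|\mathbb E_{w'}F_s-\mathbb E_wF_s\|_\tau\to0$ for each $s$.*

*Proof.* Assume $\|F\|\le1$. Choose $K\to\infty$ and $\delta\to0$ so slowly that $\max_iw_i$, and the left side of (2) for each $F_s-\mathbb E_wF_s$, are at most $e^{-5Kn}$. Put $T=Kn$. Let $H$ maximize
$$\log\mathbb E_w\,e^{2T\operatorname{Re}\tau(H^*F)}-T\|H\|_\tau^2,$$
and let $w'$ be proportional to $e^{2T\operatorname{Re}\tau(H^*F)}w$. Comparing $H$ with $H+M$ gives
$$\mathbb E_{w'}\,e^{2T\operatorname{Re}\tau(M^*(F-H))}\le e^{T\|M\|_\tau^2}\qquad\text{for all }M.$$
Thus $H=\mathbb E_{w'}F$. For $\|M\|_\tau\le1$, Markov's inequality gives $\mathbb P_{w'}\{\operatorname{Re}\tau(M^*(F-H))>t\}\le e^{-Tt^2}$. Hence $F$ is stable for $w'$.

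Since $\|H\|_\tau\le1$, we have $w'\le e^{4Kn}w$. So $w'$ is spread, and each $F_s-\mathbb E_wF_s$ remains diffuse under $w'$. The remaining claims follow. ∎

### B. A matrix equation

For an $n\times n$ matrix $\omega$ with $\operatorname{Im}\omega>0$, define
$$R_P=(\omega-P)^{-1},\qquad g=\mathbb ER_P,\qquad h(\omega)=g^{-1}-\omega,\qquad a_P=g^{-1}R_P-I .$$

**Lemma 4 (Subordination, cf. [16]).** *Let $\eta>0$.*

(a) *If $\operatorname{Im}\omega\ge\eta$, then $\operatorname{Im}h(\omega)\ge0$ and $\|h(\omega)\|\le1+1/\eta$.*

(b) *For $z=x+\mathrm i\eta$, the equation $\omega=z+h(\omega)$, that is,*
$$\mathbb E(\omega-P)^{-1}=(2\omega-z)^{-1}, \tag{3}$$
*has a unique solution with $\operatorname{Im}\omega\ge\eta$. It is holomorphic in $z$ and smooth in $P_1,\dots,P_m$.*

(c) *On the set $\operatorname{Im}\omega\ge10$, we have $\|a_P\|\le1/4$, and $h$ is $1/16$-Lipschitz in $\|\cdot\|_\tau$.*

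*Proof.* Split $L^2(w;\mathbb C^n)$ into the constant functions and their orthogonal complement. Multiplication by $P$ becomes a Hermitian contraction $\left(\begin{smallmatrix}\mathbb EP&B^*\\B&D\end{smallmatrix}\right)$, and $\omega$ preserves both summands. The Schur complement formula gives
$$h(\omega)=-\mathbb EP-B^*(\omega-D)^{-1}B,$$
which proves (a).

By (a), the map $z+h$ sends the bounded domain $\{\operatorname{Im}\omega>\eta/2,\ \|\omega-z\|<2+2/\eta\}$ into a compact subset of itself. By the Earle–Hamilton theorem [21], such a holomorphic map has a unique fixed point, and its iterates converge to it. Its derivative there consequently has spectral radius less than one. The implicit function theorem now gives (b).

For (c), we have $a_P=(h(\omega)+P)R_P$, so $\|a_P\|\le2.1/10$. The same bound holds for $R_Pg^{-1}-I$, and both matrices have mean zero. Using primes for a second point $\omega'$, the resolvent identity yields
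$$h(\omega)-h(\omega')=\mathbb E\big[a_P\,(\omega-\omega')\,(R'_Pg'^{-1}-I)\big].$$
The Lipschitz bound follows. ∎

With $\omega$ the solution of (3), and with principal logarithms, put
$$L_w(z):=2\,\mathbb E\,\tau\log(\omega-P)-\tau\log(2\omega-z). \tag{4}$$

**Lemma 5 (A pair that follows the equation).** *If $(\log m)/n\to\infty$, there are weights $w$ and indices $i\ne j$ such that*
$$\tau\log(z-P_i-P_j)-L_w(z)\to0\qquad\text{for every $z$ with }\operatorname{Im}z>0.$$

*Proof.* Let $z_s=(10+1/s)\mathrm i$ for $s\geq1$. We first find $w$ with $\max_iw_i\to0$ such that, at the solution of (3) for each $z_s$,
$$a_P\text{ is diffuse},\qquad \operatorname{Var}\tau\log(\omega-P)\to0. \tag{5}$$

Fix integers $k$ and $J$, and start with the uniform weights. For each $z\in\{z_1,\dots,z_k\}$ in turn, set $\omega^{(0)}=z$ and repeat the following for $l=0,\dots,J$. Use Lemma 3 to make $(\omega^{(l)}-P)^{-1}$ and $\log(\omega^{(l)}-P)$ stable, keeping all earlier functions stable. Then define $\omega^{(l+1)}=z+h(\omega^{(l)})$ using the current weights.

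Later reweightings change each mean resolvent, and hence each $h(\omega^{(l)})$, by $o(1)$ in $\|\cdot\|_\tau$. By Lemma 4(c), the solution $\omega$ for the final weights satisfies
$$\|\omega-\omega^{(J)}\|_\tau\le2\cdot16^{-J}+o(1).$$
Both $R_P$ and $\tau\log(\omega-P)$ are Lipschitz in $\omega$ for this norm, uniformly in $P$. Also $a_P=(2\omega-z)(R_P-\mathbb ER_P)$.

Taking $J$ large in terms of $k$, we obtain the following for $z_1,\dots,z_k$ and all large $n$. Inequality (2) holds for $a_P$ with $\delta=1/k$ and $C=k$, and both the variance in (5) and $\max_iw_i$ are at most $1/k$. Letting $k$ grow slowly with $n$ gives (5).

Since $g^{-1}=2\omega-z$, we have
$$R_P(z-P-Q)R_Q=R_P+R_Q-R_Pg^{-1}R_Q=g\,(I-a_Pa_Q).$$
Taking determinants shows that, for $\operatorname{Im}z\ge10$,
$$\tau\log(z-P-Q)=\tau\log(\omega-P)+\tau\log(\omega-Q)-\tau\log(2\omega-z)-\sum_{k\ge1}\frac{\tau((a_Pa_Q)^k)}k .$$
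The branches agree because both sides are continuous and equal $\log z+o(1)$ as $z\to\mathrm i\infty$.

The series is dominated by $\sum16^{-k}$. Lemma 2 and (5) therefore show that $\tau\log(z_s-P-Q)-L_w(z_s)\to0$ in probability for each $s$. The two sampled indices are distinct with probability tending to one. So we can choose $i\ne j$ such that the difference tends to zero at every $z_s$.

By Lemma 4, the differences are holomorphic and locally uniformly bounded on the upper half-plane. The points $z_s$ accumulate at $10\mathrm i$, so Vitali's theorem completes the proof. ∎

### C. The extremal configuration

We compare (4) with its scalar version. For $b\in[0,1]$ and $z=x+\mathrm i\eta$ with $1<x<2$ and $\eta\ge0$, let
$$\omega_b=\tfrac12\Big(z+1-2b+\sqrt{(z-1)^2-4b(1-b)}\Big),$$
with the square root in the closed first quadrant. This is a root of
$$(\omega-1)(z-\omega)=b\,(2\omega-z). \tag{6}$$
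Taking arguments in $[0,\pi]$, define
$$\ell_b(z)=2(1-b)\log\omega_b+2b\log(\omega_b-1)-\log(2\omega_b-z).$$
Equation (6), together with $\omega_0=z$ and $\omega_1=z-1$, shows that $\omega_b\notin\{0,1,z/2\}$. Hence $\ell_b(z)$ is jointly continuous, including at $\eta=0$. Put $N_b(x)=\pi^{-1}\operatorname{Im}\ell_b(x)$.

**Lemma 6 (Scalar case).** *Let $x=1+\sqrt t$ with $0<t<1$. Then $b\mapsto N_b(x)$ is convex on $[0,1]$, and $N_\beta(x)=\beta\,W_\beta((t,1])$ for $0<\beta\le1/2$.*

*Proof.* Equation (6) says that the expression defining $\ell_b$ is stationary in $\omega_b$. Thus, for $\eta>0$,
$$\partial_b\ell_b=2\log(1-1/\omega_b),\qquad \partial_z\ell_b=(2\omega_b-z)^{-1}.$$
Letting $\eta\downarrow0$ gives $\partial_bN_b=2\alpha_b/\pi$, where $\alpha_b=\arg(1-1/\omega_b)$.

Suppose first that $4b(1-b)\le t$. If $b<1/2$, then $\omega_b>1$ and $\alpha_b=0$. If $b>1/2$, then $0<\omega_b<1$ and $\alpha_b=\pi$. In the remaining range of $b$, we have $|\omega_b|^2=x(1-b)$ and $|\omega_b-1|^2=b(2-x)$. The law of cosines gives
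$$\cos\alpha_b=\sqrt{\frac t{1-t}}\cdot\frac{1-2b}{2\sqrt{b(1-b)}},$$
which decreases with $b$. So $\alpha_b$ is nondecreasing, which proves convexity.

For $\beta<1/2$, we have $N_\beta(x)=0$ when $t\ge4\beta(1-\beta)$. For smaller $t$,
$$\partial_xN_\beta(x)=-\frac{\sqrt{4\beta(1-\beta)-t}}{\pi(1-t)}.$$
Integrating and comparing with (1) gives the formula. The case $\beta=1/2$ follows by continuity. ∎

**Lemma 7 (Reduction to scalars).** *Let $z=x+\mathrm i\eta$ with $1<x<2$ and $\eta>0$. For any weights and any projections of rank $r$, there are $b_1,\dots,b_n\in[0,1]$ with mean $r/n$ such that*
$$\operatorname{Im}L_w(z)\ge\frac1n\sum_{k=1}^n\operatorname{Im}\ell_{b_k}(z).$$

*Proof.* Discard indices of weight zero. Keeping $w$ and $z$ fixed, minimize $\operatorname{Im}L_w(z)$ over all tuples of rank-$r$ orthogonal projections. A minimum exists by compactness. We show that equality holds there for suitable $b_k$.

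*First variation.* By (3), the right side of (4) is stationary in $\omega$. Rotating one projection $P$ with a Hermitian generator $H$ therefore gives $\tau(\operatorname{Im}R_P\cdot\mathrm i[H,P])=0$. As $H$ is arbitrary, $P$ commutes with $\operatorname{Im}R_P$.

Write $Y=\operatorname{Im}\omega$, so that $\operatorname{Im}R_P=-R_PYR_P^*$. Taking inverses, we see that $P$ commutes with $(\omega-P)^*Y^{-1}(\omega-P)$. Hence
$$(I-P)\,K\,P=0,\qquad\text{where }K:=\omega^*Y^{-1}(\omega-I). \tag{7}$$

*The eigenvalues of $\omega$.* The idempotent
$$\widetilde P=(\omega-P)P(\omega-P)^{-1}=(\omega-I)(\omega R_P-I)$$
has range $(\omega-I)\operatorname{ran}P$ and kernel $\omega\ker P$. By (7), it is an orthogonal projection for the inner product $\langle u,Y^{-1}v\rangle$. By (3),
$$\mathbb E\widetilde P=(\omega-I)(z-\omega)(2\omega-z)^{-1}.$$
This matrix is self-adjoint for the same inner product. Its eigenvalues $b_1,\dots,b_n$ lie in $[0,1]$ and have mean $r/n$.

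On its eigenspace for $b$, the matrix $\omega$ satisfies the quadratic equation (6). The imaginary parts of the two roots add up to $\eta$, while every eigenvalue of $\omega$ has imaginary part at least $\eta$. So one root has nonpositive imaginary part and is not an eigenvalue. The other root is $\omega_b$, and $\omega$ acts on this eigenspace as that scalar.

*Normality of $\omega$.* We can now write $\omega=E\Lambda E^{-1}$, where $\Lambda=\operatorname{diag}(\omega_{b_k})$ and $E^*Y^{-1}E=I$. Then $\omega-\omega^*=2\mathrm iEE^*$. With $G=(E^*E)^{-1}$, this reads
$$\Lambda G-G\Lambda^*=2\mathrm iI.$$
Since $\omega_{b_k}\ne\overline{\omega_{b_l}}$ for all $k,l$, the matrix $G$ is diagonal. The columns of $E$ are therefore orthogonal, and $\omega$ is normal.

*The value at the minimum.* The matrix $K$ is now normal, so (7) implies that $P$ commutes with $K$. Hence $P$ commutes with the Hermitian matrix $\alpha:=\arg K=\arg(I-\omega^{-1})$. Write $P=VV^*$ with $V^*V=I_r$. Then
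$$\operatorname{Tr}\log(\omega-P)=\operatorname{Tr}\log\omega+\operatorname{Tr}\log\big(V^*(I-\omega^{-1})V\big).$$
Indeed, both sides are continuous on the connected set $\operatorname{Im}\omega>0$, they have equal exponentials, and they agree at scalar $\omega$.

Choose the columns of $V$ to be eigenvectors of $\alpha$. Then $V^*(I-\omega^{-1})V$ is block diagonal, and the block for an eigenvalue $\theta$ of $\alpha$ is $e^{\mathrm i\theta}$ times a positive definite matrix. Thus
$$\operatorname{Im}\tau\log(\omega-P)=\tau(\arg\omega)+\tau(P\alpha).$$
Since $\alpha$ commutes with $\omega-P$, we have $\tau(P\alpha)=\tau(\widetilde P\alpha)$. Its expectation is $n^{-1}\sum_kb_k\arg(1-1/\omega_{b_k})$. Substituting into (4) gives the claimed equality. ∎

*Proof of Theorem 1.* Take $w,i,j$ from Lemma 5. Fix $0<t<t'<1$ and put $x=1+\sqrt{t'}$. Lemmas 6 and 7 and Jensen's inequality give
$$\pi^{-1}\operatorname{Im}L_w(x+\mathrm i\eta)\ge N_{r/n}(x)-\kappa(\eta),$$
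where $\kappa(\eta)=\sup_b|\ell_b(x+\mathrm i\eta)-\ell_b(x)|$ tends to zero with $\eta$.

On the other hand, splitting the eigenvalues of $P_i+P_j$ at $1+\sqrt t$ gives
$$\pi^{-1}\operatorname{Im}\tau\log(x+\mathrm i\eta-P_i-P_j)\le\frac{\#\{l:\lambda_l(i,j)>t\}}n+\frac{\eta}{\pi(\sqrt{t'}-\sqrt t)} .$$
Let $n\to\infty$, then $\eta\downarrow0$, and then $t'\downarrow t$. We obtain
$$\liminf_{n\to\infty}\frac{\#\{l:\lambda_l(i,j)>t\}}r\ge W_\beta((t,1])\qquad\text{for all }t\in(0,1).$$
Hence $\liminf\lambda_{\lceil ur\rceil}(i,j)\ge q_\beta(u)$ for every $u\in(0,1)$. The bound is uniform in $l$ because $\lambda_l$ is monotone in $l$, the function $q_\beta$ is continuous on $[0,1]$, and $q_\beta(1)=0$. ∎

## IV. Examples

Let $n=dr$ for a fixed integer $d\ge2$, so that $\beta=1/d$. The Rankin bound [2], [3] states that some pair satisfies
$$\frac1r\sum_l\lambda_l\ge\frac{mr-n}{n(m-1)}.$$
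Suppose that $m\to\infty$ and $\log m=o(n)$. For continuous, convex and nondecreasing $f$, this bound, Jensen's inequality and Theorem 3 give $\mu_f^*\to f(\beta)$. The table compares this limit with the one from Theorem 2.

| $f(\lambda)$ | $1\ll\log m\ll n$ | $n\ll\log m\ll n^2$ |
|---|---|---|
| $\lambda$ | $\beta$ | $\beta$ |
| $\lambda^2$ | $\beta^2$ | $2\beta^2-\beta^3$ |
| $\lambda^3$ | $\beta^3$ | $5\beta^3-6\beta^4+2\beta^5$ |

The chordal distance does not detect the transition, whereas every Schatten norm with $2<p<\infty$ does. For the geodesic distance with $n=2r$ and $n\ll\log m\ll n^2$, Theorem 2 shows that the best possible minimum distance is $(1+o(1))\pi\sqrt{r/12}$.

## V. Conclusion

For subspaces of proportional dimension, superexponential size alone forces some pair to be asymptotically at least as close as a random pair in every principal angle. Random subspaces therefore solve the packing problem asymptotically for every continuous nondecreasing $f$ when $n\ll\log m\ll n^2$.

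Three questions are left open. We have not determined the optimum when $\log m\sim Cn$ with $C$ fixed. We give no explicit rate for the error term in Theorem 1. We also do not know the smallest worst-case block coherence $\mu(A)$ that is compatible with exponentially many subspaces.

## Appendix: Proof of Lemma 2

A diffuse sequence stays diffuse under taking adjoints, and under conditioning on events of probability at least $e^{-Cn}$ for fixed $C$. A limit proved for all diffuse sequences therefore holds uniformly over such conditionings, as one sees by choosing a nearly worst event for each $n$. In a partition into $e^{O(n)}$ cells, the cells of probability below $e^{-C'n}$ have total probability at most $e^{-Cn}$ when $C'$ is large enough. We use both remarks repeatedly.

**Reduction to unitary matrices.** After scaling, assume $\|X\|,\|Y\|\le1$. Let $U$ be an independent Haar unitary, and form the unitary dilation
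$$\widetilde X=\begin{pmatrix}X&(I-XX^*)^{1/2}U\\ U(I-X^*X)^{1/2}&-UX^*U\end{pmatrix}.$$
Define $\widetilde Y$ likewise, with another independent Haar unitary.

By invariance under $U\mapsto e^{\mathrm i\theta}U$, a polynomial in the entries of $U$ has mean equal to its value at $U=0$. For $\|M\|_\tau\le1$, the function $\tau(M\widetilde X)$ is $O(n^{-1/2})$-Lipschitz in $U$, with mean $\tau(M(X\oplus0))$. By Lemma 1(b), $\widetilde X$ is diffuse, and so is $\widetilde Y$. Moreover,
$$\mathbb E\big[\tau((\widetilde X\widetilde Y)^k)\mid X,Y\big]=\tfrac12\tau((XY)^k).$$
We may therefore assume that $X$ and $Y$ are unitary.

For fixed $\epsilon>0$, let $[v]$ denote a nearest point to $v$ in a fixed $\epsilon$-net of the unit sphere of $\mathbb C^n$. We take the net to have $e^{O(n)}$ points.

**Step 1: $\mathbb E\,\tau(XYXY)\to0$.** Regard $X$ as a vector under the Frobenius inner product. Its second moment operator has trace $n$. Fix $\delta>0$ and write $X=X'+X''$, where $X'$ is the component in the eigenspaces with eigenvalue greater than $\delta$.

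These eigenspaces have total dimension at most $n/\delta$. Applying (2) over a $1/2$-net of their unit sphere gives $\mathbb E\|X'\|_\tau\to0$. For every scalar random variable $\xi$ we have $\|\mathbb E\,\xi X''\|_F^2\le\delta\,\mathbb E|\xi|^2$. Consequently
$$\sum_{a,b,c,d}|\mathbb E X''_{ab}X_{cd}|^2\le\delta n.$$
Decompose $Y$ in the same way. Independence and the Cauchy–Schwarz inequality give $|\mathbb E\,\tau(X''Y''XY)|\le\delta$. The remaining terms, $\tau(X'YXY)$ and $\tau(X''Y'XY)$, are bounded by $\|X'\|_\tau$ and $\|Y'\|_\tau$. As $\delta$ is arbitrary, the claim follows.

**Step 2: for all $\delta,C>0$ and large $n$, $\mathbb P\{|\tau(XYXY)|>\delta\}\le e^{-Cn}$.** Put $V=XYXY$ and $\epsilon=\delta/13$. For a uniformly random unit vector $u$ and fixed $V$, Lemma 1(b) shows that $u^*Vu-\tau(V)$ is subgaussian with variance parameter $O(1/n)$.

Average over $s$ independent vectors, with $s$ a large constant. By Fubini's theorem we can fix $u_1,\dots,u_s$ so that the event
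$$\mathcal B=\Big\{\Big|\frac1s\sum_ju_j^*Vu_j-\tau(V)\Big|>\epsilon\Big\}$$
has probability at most $e^{-Cn}$.

Apply $Y,X,Y,X$ successively to each $u_j$, rounding to the net after each multiplication. The recorded vectors partition the probability space into $e^{O(n)}$ cells of the form $\{X\in E,\ Y\in E'\}$. They determine an estimate $\hat\xi$ with $|\hat\xi|\le1$, and $|\hat\xi-\tau(V)|\le5\epsilon$ outside $\mathcal B$.

Discard the small cells, whose total probability is at most $e^{-Cn}$. On every other cell, $X$ and $Y$ are independent and diffuse, so Step 1 gives $|\mathbb E[\tau(V)\mid\text{cell}]|\le\epsilon$ for large $n$. Hence
$$|\hat\xi|\le6\epsilon+2\,\mathbb P(\mathcal B\mid\text{cell}).$$
The retained cells with $|\hat\xi|>8\epsilon$ thus have total probability at most $e^{-Cn}/\epsilon$. Altogether,
$$\mathbb P\{|\tau(V)|>13\epsilon\}\le(2+1/\epsilon)e^{-Cn}.$$
Since $C$ is arbitrary, the claim follows.

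**Step 3: a weak signal is nearly Gaussian.** Let $\mathcal G$ be the circular complex Gaussian law on $\mathbb C^n$ with covariance $I/n$. Let $\mathcal W$ be the Wasserstein-1 distance. Talagrand's inequality [22] gives $\mathcal W(\nu,\mathcal G)^2\le D(\nu\|\mathcal G)/n$ for every law $\nu$, where $D$ is relative entropy.

Let $v,\zeta\sim\mathcal G$ be independent of each other and of $X$. Fix $0<\rho\le1/2$ and put $y=\rho Xv+\sqrt{1-\rho^2}\,\zeta$. We claim that
$$\mathbb E_v\,\mathcal W\big(\operatorname{law}(y\mid v),\mathcal G\big)\le\rho^3+o(1). \tag{8}$$

Given $X$, the pair $(v,y)$ is Gaussian with covariance $(I+\Delta_X)/n$, where $\Delta_X=\rho\left(\begin{smallmatrix}0&X^*\\X&0\end{smallmatrix}\right)$. Let $p_X$ be its density with respect to $\mathcal G\otimes\mathcal G$. For an independent copy $X_1$ of $X$, Gaussian integration gives
$$\int p_Xp_{X_1}\,d(\mathcal G\otimes\mathcal G)=\det(I-\Delta_X\Delta_{X_1})^{-1}=|\det(I-\rho^2V)|^{-2},\qquad V=X^*X_1.$$
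Expanding the logarithm bounds this by $\exp\{n(|\tau(V)|+|\tau(V^2)|+\rho^6)\}$.

Both traces are at most one in modulus. By (2) and Step 2, each exceeds any fixed $\delta$ with probability at most $e^{-Cn}$, for every $C$ and large $n$. Thus $p=\mathbb Ep_X$ satisfies
$$\int p\log p\le\log\int p^2\le\rho^6n+o(n).$$
The left side equals $\mathbb E_vD(\operatorname{law}(y\mid v)\|\mathcal G)$. Talagrand's inequality now gives (8).

**Step 4: the full signal is nearly Gaussian.** We claim that
$$\mathbb E_v\,\mathcal W\big(\operatorname{law}(Xv\mid v),\mathcal G\big)\to0. \tag{9}$$
Fix $\sigma>0$ and an integer $s\ge4/\sigma^2$. Write $v=s^{-1/2}(v_1+\dots+v_s)$ with independent $v_j\sim\mathcal G$. For $0\le j\le s$ define
$$y_j=s^{-1/2}X(v_1+\dots+v_j)+\sigma_j\zeta,\qquad \sigma_j^2=\sigma^2+1-j/s,$$
and let $\nu_j$ be the law of $y_j$ given $v_1,\dots,v_s$. Then $\nu_0$ is within $\sigma$ of $\mathcal G$, and $\nu_s$ is within $\sigma$ of $\operatorname{law}(Xv\mid v)$.

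To compare $\nu_j$ with $\nu_{j-1}$, put $u=s^{-1/2}(v_1+\dots+v_{j-1})$ and $\rho=1/(\sqrt s\,\sigma_{j-1})\le1/2$. Then
$$y_j=Xu+\sigma_{j-1}\big(\rho Xv_j+\sqrt{1-\rho^2}\,\zeta\big),\qquad y_{j-1}=Xu+\sigma_{j-1}\zeta.$$
For fixed $u\neq0$, partition according to $[Xu/\|u\|]$. No partition is needed if $u=0$. On each cell, $Xu$ lies within $\epsilon\|u\|$ of a constant, and $v_j$ is still independent of $X$.

Estimate (8) applies uniformly on all cells except the small ones, which contribute $o(1)$. By convexity of $\mathcal W$ under mixtures,
$$\mathbb E\,\mathcal W(\nu_j,\nu_{j-1})\le2\epsilon+\sigma_{j-1}\rho^3+o(1)\le2\epsilon+s^{-3/2}\sigma^{-2}+o(1).$$
Summing over $j$, the upper limit in (9) is at most $2\sigma+2s\epsilon+s^{-1/2}\sigma^{-2}$. Let $\epsilon\to0$, then $s\to\infty$, and then $\sigma\to0$.

**Step 5: iteration.** Let $X_l=Y$ for odd $l$ and $X_l=X$ for even $l$. Draw $v\sim\mathcal G$ independently, and put $u_0=[v]$ and $u_l=[X_lu_{l-1}]$. Let $\mathcal T_l=(u_0,\dots,u_l)$, and define
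$$e_l=\mathbb E\,\mathcal W\big(\operatorname{law}(X_lu_{l-1}\mid\mathcal T_{l-1}),\mathcal G\big).$$
Since $\mathbb E\|u_0-v\|\le\epsilon+o(1)$, (9) gives $e_1\le\epsilon+o(1)$.

Given $\mathcal T_{l-1}$, the matrices $X$ and $Y$ are independent. Revealing $u_l$ therefore leaves the conditional law of $X_{l+1}$ unchanged. The function
$$\psi(u)=\mathcal W\big(\operatorname{law}(X_{l+1}u\mid\mathcal T_{l-1}),\mathcal G\big)$$
is $1$-Lipschitz, so
$$e_{l+1}=\mathbb E\,\psi(u_l)\le\mathbb E\int\psi\,d\mathcal G+e_l+\epsilon.$$
The variable $\mathcal T_{l-1}$ takes $e^{O(n)}$ values. Hence (9), applied to the conditional laws, shows that the first term on the right is $o(1)$. By induction, $e_l\le l\epsilon+o(1)$ for each fixed $l$.

For a unit vector $u_0$, the function $u\mapsto|u_0^*u|$ is $1$-Lipschitz and has $\mathcal G$-mean at most $n^{-1/2}$. Also, $(XY)^ku_0$ lies within $2k\epsilon$ of $X_{2k}u_{2k-1}$. Therefore
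$$\mathbb E\,|u_0^*(XY)^ku_0|\le4k\epsilon+o(1).$$
Finally, $\tau((XY)^k)=\mathbb E_v\,v^*(XY)^kv$. Replacing $v$ by $u_0$ gives
$$\mathbb E\,|\tau((XY)^k)|\le(4k+2)\epsilon+o(1).$$
Since $\epsilon$ is arbitrary, Lemma 2 follows. ∎
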